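\documentclass[conference,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{Proof}{\medskip\par\noindent{\bf Proof:\,}}{{\mbox{\,$\blacksquare$}\par\medskip}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Jsp}{J_{\mathrm{sp}}}
\newcommand{\Jsw}{J_{\mathrm{sw}}}
\allowdisplaybreaks

\begin{document}

\title{To Mix or Not to Mix for Freshness: Long Updates over Finite-State Fading Channels with Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a base station (BS) that sends long, independent update packets to a user over a block-fading channel with finitely many i.i.d.\ states. The channel is Gaussian, or discrete with a common capacity-achieving input. Its state and output are fed back after each slot. When a fresh packet arrives while an old one is partly received, the BS is usually asked to send one or the other. A general code can also mix them. We compare all codes with splitting policies, which encode packets separately and divide each slot among them. We show that, as the block length grows, splitting matches the average age of every code once its packets are shortened by a single-letter factor $\Gamma$. For fading erasure channels and wideband Gaussian channels $\Gamma=1$, so the minimum age over all codes is the value of a scheduling problem. Conversely, if $\Gamma>1$, the capacities are distinct and the common input has full support, then mixing strictly lowers the age for some packet size, arrival rate and fading law. For band-limited Gaussian fading with signal-to-noise ratios at most $s$, we show that $\Gamma\leq 1+\frac18\ln(1+s)$. Finally, sending one packet per slot loses less than a factor of $2$ in age, and can lose a factor approaching $5/4$.
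\end{abstract}

\section{Introduction}
We study a base station (BS) that keeps a user informed over a fading channel, and we measure performance by the age of information at the user. Under hybrid automatic repeat request (HARQ), a failed transmission leaves useful observations at the user. A fresh arrival therefore creates a conflict: the old packet is closer to being decoded, but the new packet is worth more. Earlier work on this conflict falls into two groups.

The first group treats it as a scheduling problem. Banerjee, Ulukus and Ephremides \cite{BUE} describe the link by two success probabilities, $q_1$ for a first transmission and $q_2>q_1$ for a re-transmission, so that the analysis does not depend on the HARQ scheme. They derive threshold properties of the best choice between the old and the new packet. The same choice is studied for other link models in \cite{Ceran,Wang,FengYang,BU24,Li26}, and \cite{BU26} lets several packets share a slot over parallel erasure channels. In these works, each packet is encoded separately.

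The second group lets one transmission carry several packets, by time sharing, superposition or joint encoding. Such schemes are designed and compared for throughput in \cite{Jabi14,Jabi16,Cocco} and for remote estimation in \cite{Nadeem}. The closest converse for age that we know is due to Feng, Gong and Zhang \cite{FGZ}. They show that linear precoding does no better than scheduling raw symbols on a noiseless multi-antenna broadcast channel whose current state is known to the transmitter.

We ask the following question: Does the BS have to choose between the old and the new packet, and what can an arbitrary code gain by mixing them? To pose it, we replace the probabilities of \cite{BUE} by a channel that generates success probabilities. The channel has finitely many fading states, and it is Gaussian or discrete with a common capacity-achieving input. Packets are independent and long, and the BS learns the state and the output after each slot.\footnote{Our lower bounds on the age also hold with less feedback, e.g., acknowledgements only. The matching policies use the fed-back state.}

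Let $J^*(R)$ be the minimum average age over all codes for packets of normalized size $R$. Let $\Jsp(R)$ be the minimum over \emph{splitting} policies, which divide each slot among separately encoded packets. We show that
\begin{align}\label{eq:main}
\Jsp(R/\Gamma)\leq J^*(R)\leq \Jsp(R),
\end{align}
where $\Gamma\geq1$ is a single-letter constant of the channel. It equals $1$ for fading erasure channels, on-off fading and wideband Gaussian fading, so (\ref{eq:main}) determines the minimum age on these channels. When the capacities are distinct and the common input has full support, $\Gamma=1$ is also necessary for splitting to be optimal at all parameters. For band-limited Gaussian fading, $\Gamma<1.09$ if no state exceeds $0$ dB, and $\Gamma<1.3$ if no state exceeds $10$ dB.

The lower bound in (\ref{eq:main}) comes from a statement that is not tied to age. On a finite horizon, except with exponentially small probability, one splitting policy with packets shortened by $\Gamma$ reproduces the deliveries of the code on all fading and arrival histories at once. This holds for packets of arbitrary sizes, and in that generality $\Gamma$ is the best constant for Gaussian fading. We do not claim that it is the best constant in (\ref{eq:main}), and the exact value of $J^*$ for $\Gamma>1$ remains open.

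The proof faces two difficulties. After a mixed transmission, the packets are dependent given the observations, so no packet has a well-defined amount of progress. Moreover, the division of a slot must be chosen before the state is known. We keep the residual packet sizes of the splitting policy inside the conditional entropy polymatroid of the code, and show that one division preserves this relation in every state.

Several ingredients are known. Viewing fading states as receivers goes back to Cover \cite{Cover}. For two receivers and one block, the condition $\Gamma=1$ is the time-division condition studied by Beigi \cite{Beigi}. We use the greedy construction for polymatroids \cite{Edmonds,Fujishige} and the change-of-measure method for strong converses \cite{GuEffros,TW}. The new step is the causal simulation over many slots, with feedback and partly decoded packets.

\section{System Model and Problem Formulation}
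Time is divided into slots $t=1,2,\ldots$, and $n$ denotes the block length. Logarithms are natural. For a vector $b$ and an index set $S$, we write $b(S)=\sum_{j\in S}b(j)$.

\textit{Channel:} The states $h_t\in\{0,1,\ldots,M\}$ are i.i.d. State $0$ is an outage, in which the output is independent of the input; it may have probability zero. The capacities satisfy $0=C_0<C_1\leq\cdots\leq C_M$, and $\PP(h_t\neq0)>0$. The channel is of one of three types.
\begin{itemize}
\item \emph{Discrete.} A slot consists of $n$ uses of a memoryless channel with finite alphabets. Its mutual information in state $m$ under the input distribution $\xi$ is $I_m(\xi)$. One distribution $\xi^*$ attains every $C_m=\max_\xi I_m(\xi)$.
\item \emph{Gaussian.} The input $X\in\mathbb{R}^n$ satisfies $\|X\|^2\leq n$. The output is $\sqrt{s_m}X$ plus standard Gaussian noise. We put $I_m(\xi)=\frac12\ln(1+s_m\xi)$ for $\xi\in[0,1]$, and $C_m=I_m(1)$.
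\item \emph{Wideband.} This is the Gaussian channel with $\|X\|^2\leq n$, but the code may choose any finite dimension for $X$. We put $I_m(\xi)=s_m\xi/2$ for $\xi\in[0,1]$, and $C_m=I_m(1)$.
\end{itemize}
In each case, we define
\begin{align}\label{eq:gamma}
\kappa_m=\max_\xi\left[\frac{I_{m+1}(\xi)}{C_{m+1}}-\frac{I_m(\xi)}{C_m}\right],\quad \Gamma=1+\sum_{m=1}^{M-1}\kappa_m .
\end{align}
An input that carries no information shows that $\kappa_m\geq0$. Thus, $\Gamma=1$ if and only if $I_m(\xi)/C_m$ is non-increasing in $m\geq1$ for every $\xi$.

\textit{Codes:} A packet $W_t$ arrives at the start of slot $t$ with probability $p>0$. It is uniform on a set of size $e^{nR_n}$. All arrivals, packets and states are independent. The input in slot $t$ is an arbitrary function of the arrivals and packets so far, the states and outputs of earlier slots, and common randomness. The user knows the outputs, the states, the arrival times and the common randomness. After each slot, it may issue or revise an estimate of any packet that has arrived.

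\textit{Age:} Let $u(t)$ be the largest index of a packet whose estimate is correct after slot $t$, with $u(t)=0$ if there is none. The age is $v(t)=t+1-u(t)$. As in \cite{BUE}, a packet decoded in its arrival slot resets the age to $1$. The minimum age is
\begin{align}\label{eq:problem}
J^*(R)=\inf\ \liminf_{n\to\infty}\ \limsup_{T\to\infty}\frac1T\sum_{t=1}^T\E[v(t)],
\end{align}
where the infimum is over all sequences of codes with $R_n\to R>0$. We impose no constraint on the error probability.

\textit{Splitting policies:} In slot $t$, a splitting policy gives fractions $\alpha_t(j)\geq0$, with sum at most $1$, to the packets that have arrived. The fractions depend on the arrivals up to slot $t$ and the states up to slot $t-1$. Packet $j$ is delivered once its progress
\begin{align}\label{eq:progress}
r_t(j)=\sum_{i\leq t}\alpha_i(j)\,C_{h_i}
\end{align}
reaches $R$. We denote the infimum of the resulting average age by $\Jsp(R)$. This is a scheduling problem, and it involves the channel only through the law of $C_{h_t}$.

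A \emph{switching} policy uses only the fractions $0$ and $1$, and $\Jsw(R)$ is the corresponding infimum. Let $\tau$ be the first $k$ with $C_{h_1}+\cdots+C_{h_k}\geq R$. A packet that is given whole slots succeeds at its $k$th attempt with probability $q_k=\PP(\tau=k\mid\tau\geq k)$. Hence, rules that either re-transmit or preempt, as in \cite{BUE}, are switching policies.

\section{Optimal Policy over All Codes}
We begin with four lemmas about a single slot. In them, $Y_m$ is the output of the slot in state $m$ when the input is $X$. The first lemma extends (\ref{eq:gamma}) to blocks by standard broadcast channel arguments \cite{EK}.

\begin{lemma}\label{lem:block}
If $U\to X\to Y_m$ is a Markov chain for each $m$, then $I(X;Y_m|U)\leq nC_m$ and, for $1\leq m<M$,
\begin{align}
\frac{I(X;Y_{m+1}|U)}{C_{m+1}}-\frac{I(X;Y_m|U)}{C_m}\leq n\kappa_m .
\end{align}
\end{lemma}

\begin{Proof}
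We may condition on the value of $U$ and omit it. The first claim is the usual capacity bound.

In the discrete case, let $\hat Y=Y_{m+1}$ and $\check Y=Y_m$ be independent given $X$. Index the coordinates by $i$, and put $U_i=(\hat Y_1,\ldots,\hat Y_{i-1},\check Y_{i+1},\ldots,\check Y_n)$. Replacing one coordinate at a time gives
\begin{align}
&I(X;\hat Y)-I(X;\check Y)\nonumber\\
&\quad=\sum_{i}\big[I(X_i;\hat Y_i|U_i)-I(X_i;\check Y_i|U_i)\big].\label{eq:tel}
\end{align}
Since the channel is memoryless and conditioning reduces entropy,
\begin{align}
I(X;\check Y)=\sum_i I(X_i;\check Y_i|\check Y_{i+1}^n)\geq\sum_i I(X_i;\check Y_i|U_i).\label{eq:weak}
\end{align}
Multiply (\ref{eq:tel}) by $1/C_{m+1}$, and subtract (\ref{eq:weak}) multiplied by $1/C_m-1/C_{m+1}\geq0$. Each of the $n$ resulting terms is at most $\kappa_m$.

In the other two cases, let $N$ be the dimension of $X$. Write $I(X;Y_{m+1})=\frac N2\ln(1+s_{m+1}x)$, where $0\leq x\leq n/N$ by the energy constraint. The vector $Y_m/\sqrt{s_m}$ has the law of $Y_{m+1}/\sqrt{s_{m+1}}$ plus independent Gaussian noise of variance $1/s_m-1/s_{m+1}$. The entropy power inequality therefore gives $I(X;Y_m)\geq\frac N2\ln(1+s_mx)$. For $N=n$, this proves the Gaussian case. The wideband case follows because $\ln(1+sx)/s$ is non-increasing in $s$.
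\end{Proof}

The second lemma is a form of the greedy construction in \cite{Edmonds}. A set function $f$ is supermodular if $f(S)+f(S')\leq f(S\cup S')+f(S\cap S')$ for all $S,S'$.

\begin{lemma}\label{lem:cover}
Let $f$ be supermodular on the subsets of a finite set $E$, with $f(\emptyset)=0$. There is a vector $x\geq0$ with $x(S)\geq f(S)$ for all $S$ and $x(E)=\max_Sf(S)$.
\end{lemma}

\begin{Proof}
The function $g(S)=\max_{S'\subseteq S}f(S')$ is non-decreasing. It is also supermodular, as one sees by taking the union and the intersection of two maximizers. Number the elements of $E$, write $[j]=\{1,\ldots,j\}$, and put $x(j)=g([j])-g([j-1])\geq0$. Then $x(E)=g(E)$. For $j\in S$, supermodularity gives $x(j)\geq g(S\cap[j])-g(S\cap[j-1])$. Summing over $j\in S$ yields $x(S)\geq g(S)\geq f(S)$.
\end{Proof}

The next lemma is the main step. Here, $K$ stands for the earlier observations of the user, and $b$ for the residual packet sizes under a splitting policy. We write $W_S=(W_j)_{j\in S}$.

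\begin{lemma}\label{lem:slot}
Let $(W_j)_{j\in E}$ be finitely many finite-valued random variables, with an arbitrary joint law with $K$. Let the input $X$ be a function of $(W_E,K)$. Suppose that $b\in\mathbb{R}^E$ satisfies $b(S)\leq H(W_S|K)$ for all $S\subseteq E$. Then, there is one vector $y\geq0$ with $y(E)\leq\Gamma$ such that, for all $S$ and all states $m$,
\begin{align}\label{eq:slot}
b(S)-nC_m\,y(S)\leq H(W_S|K,Y_m).
\end{align}
\end{lemma}

\begin{Proof}
For $m=0$, (\ref{eq:slot}) is the hypothesis. For $m\geq1$, define
\begin{align}
f_m(S)=\frac{b(S)-H(W_S|K,Y_m)}{nC_m},\quad \psi_m=\frac{I(X;Y_m|K)}{nC_m}.
\end{align}
We need $y(S)\geq f_m(S)$ for all $S$ and $m$. Conditional entropy is submodular, so $f_m$ is supermodular, and $f_m(\emptyset)=0$.

Put $\sigma(S)=H(W_S|K)-b(S)\geq0$. The identity $I(W_S;Y_m|K)=I(X;Y_m|K)-I(X;Y_m|W_S,K)$ gives
\begin{align}\label{eq:fm}
f_m(S)=\psi_m-\frac{\sigma(S)}{nC_m}-\frac{I(X;Y_m|W_S,K)}{nC_m}.
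\end{align}
Set $f_{M+1}=0$ and $\psi_{M+1}=\kappa_M=0$. We claim that
\begin{align}\label{eq:step}
f_m(S)-f_{m+1}(S)\leq\psi_m-\psi_{m+1}+\kappa_m
\end{align}
for $1\leq m\leq M$. For $m=M$, this is immediate from (\ref{eq:fm}). For $m<M$, use (\ref{eq:fm}), the inequality $\sigma(S)/C_m\geq\sigma(S)/C_{m+1}$, and Lemma~\ref{lem:block} with $U=(W_S,K)$.

We now build $y$ from the strongest state to the weakest. Start with $y_{M+1}=0$. Suppose that $y_{m+1}(S)\geq f_{m+1}(S)$ for all $S$. Apply Lemma~\ref{lem:cover} to the supermodular function $f_m(S)-y_{m+1}(S)$ to obtain $x_m\geq0$, and put $y_m=y_{m+1}+x_m$. Then $y_m(S)\geq f_m(S)$ for all $S$, and (\ref{eq:step}) gives
\begin{align}
x_m(E)&=\max_S\,[f_m(S)-y_{m+1}(S)]\nonumber\\
&\leq\psi_m-\psi_{m+1}+\kappa_m .
\end{align}
Take $y=y_1$. As $y\geq y_m$ for every $m$, (\ref{eq:slot}) holds. The bounds telescope to $y(E)\leq\psi_1+\sum_m\kappa_m$, and $\psi_1\leq1$ by Lemma~\ref{lem:block}.
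\end{Proof}

A code may decode a packet with a probability that is far from both $0$ and $1$. We will handle this by conditioning on its decoding outcomes, which perturbs the channel law. The fourth lemma bounds the effect of this perturbation.

We use two published inequalities, in which $\lambda'$ is any law and $D=D(\lambda'\|\lambda)$. If $\lambda$ is a product law on $n$ coordinates, then some coupling of $\lambda'$ and $\lambda$ has expected Hamming distance at most $\sqrt{nD}$ \cite{Marton}. If $\lambda$ is Gaussian with identity covariance and $f$ is $L$-Lipschitz, then $\E_{\lambda'}f-\E_\lambda f\leq L\sqrt{2D}$ \cite{Talagrand}.

\begin{lemma}\label{lem:perturb}
Let $Q$ be any law of $(W_E,K,Y)$, with $W_E$ finite-valued, and let the input $X$ be a function of $(W_E,K)$. Let $\tilde Q$ have the same marginal of $(W_E,K)$, but with $Y$ drawn from $X$ through the channel in state $m$. If $D(Q\|\tilde Q)\leq n\delta$ and $\delta\leq1/4$, then, for all $S$,
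\begin{align}
H_Q(W_S|K,Y)\geq H_{\tilde Q}(W_S|K,Y)-n\phi(\delta).
\end{align}
Here, $\phi\geq0$ depends only on the channel, and $\phi(\delta)\to0$ as $\delta\to0$.
\end{lemma}

\begin{Proof}
In the discrete case, couple the output $Y$ under $Q$ and the output $\tilde Y$ under $\tilde Q$ for each value of $(W_E,K)$. By Marton's inequality and Jensen's inequality, we can make their expected Hamming distance at most $n\sqrt\delta$. Fano's inequality in each coordinate, together with concavity, gives $H(Y|\tilde Y)\leq n\phi(\delta)$ with
\begin{align}
\phi(\delta)=H_b(\sqrt\delta)+\sqrt\delta\,\ln|\mathcal Y| .
\end{align}
Here, $H_b$ is the binary entropy and $\mathcal Y$ is the output alphabet. The claim follows from $H(W_S|K,\tilde Y)\leq H(Y|\tilde Y)+H(W_S|K,Y)$.

In the other two cases, let $\ell=\ln\tilde Q(w_S|k,y)$ be the log-posterior. Its gradient in $y$ is
\begin{align}
\sqrt{s_m}\,\big(\E_{\tilde Q}[X|w_S,k,y]-\E_{\tilde Q}[X|k,y]\big),
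\end{align}
whose norm is at most $2\sqrt{s_Mn}$ in any dimension. Applying the Gaussian inequality given $(W_E,K)$, and then Jensen's inequality, we get $\E_Q\ell-\E_{\tilde Q}\ell\leq2n\sqrt{2s_M\delta}$. Now, $H_{\tilde Q}(W_S|K,Y)=-\E_{\tilde Q}\ell$. Also, $H_Q(W_S|K,Y)$ equals $-\E_Q\ell$ minus the conditional divergence between the two posteriors of $W_S$. This divergence is at most $D(Q\|\tilde Q)$. Hence, we can take $\phi(\delta)=2\sqrt{2s_M\delta}+\delta$.
\end{Proof}

Next, we state the simulation theorem. We allow unequal packets and simultaneous arrivals, so that it also covers several sources. Fix a horizon $T$ and finitely many independent uniform packets. Packet $j$ has a nominal size $R_j$ and can arrive only in slot $t_j\leq T$. A \emph{history} is a sequence $\omega=(A_1,h_1,\ldots,A_t,h_t)$ with $t\leq T$, where $A_i\subseteq\{j:t_j=i\}$ is the set of arrivals in slot $i$.

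A \emph{table} $z$ assigns to each history $\omega$ a set $z(\omega)$ of packets that have arrived in $\omega$. Let $N_0<\infty$ be the number of tables. We call $z$ \emph{$\gamma$-feasible} if one deterministic splitting policy satisfies
\begin{align}\label{eq:feasible}
r_\omega(j)\geq R_j/\gamma\quad\text{for all }\omega\text{ and all }j\in z(\omega),
\end{align}
where $r_\omega(j)$ is the progress (\ref{eq:progress}) at the end of $\omega$.

A code generates a random table $Z$ as follows. Draw the packets and the common randomness once. Run the code on the whole tree of histories, with independent channel noise on each edge. Let $Z(\omega)$ be the set of packets whose estimates are correct at the end of $\omega$. Reading $Z$ along an independently drawn history reproduces the law of the actual system.

\begin{theorem}\label{th:sim}
Fix the channel, the horizon $T$ and the pairs $(R_j,t_j)$. There is $\delta>0$ such that the following hold for every $n$ and every code whose packet $j$ takes $e^{nR_j'}$ values, where $|R_j'-R_j|\leq\delta$.

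(a) The table $Z$ is $\Gamma$-feasible with probability at least $1-N_0e^{-\delta n}$.

(b) If the code and the splitting policy may also use the current state, the same holds with $\Gamma$ replaced by $1$.
\end{theorem}

\begin{Proof}
We first prove (a). By conditioning on the common randomness, we may assume that the code is deterministic. The deterministic splitting policies form a compact set, and $r_\omega(j)$ is continuous on it. As there are finitely many tables, there is $\epsilon>0$ with the following property: if some policy satisfies $\Gamma r_\omega(j)\geq R_j-\epsilon$ for all $\omega$ and $j\in z(\omega)$, then $z$ is $\Gamma$-feasible. Choose $\delta\in(0,1/4]$ such that
\begin{align}
\delta+T\delta'\leq\epsilon,\quad\text{where }\delta'=\delta+\phi(\delta).
\end{align}
By the union bound, it suffices to show that every table $z$ with $\PP(Z=z)\geq e^{-\delta n}$ is $\Gamma$-feasible.

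Fix such a table. Let $Q=\PP(\,\cdot\,|Z=z)$, a law of the packets and of all outputs on the tree. Then $D(Q\|\PP)\leq n\delta$. Let $K_\omega$ denote the outputs along $\omega$. We construct a splitting policy by induction on the length $t$ of $\omega$, maintaining
\begin{align}\label{eq:inv}
n\sum_{j\in S}\big[R_j'-\Gamma r_\omega(j)-t\delta'\big]\leq H_Q(W_S|K_\omega)
\end{align}
for every set $S$ of packets that have arrived in $\omega$. This is trivial for $t=0$.

Let (\ref{eq:inv}) hold for $\omega$ of length $t-1$. Fix the next arrivals $A_t$, and let $E$ be the set of all packets that have now arrived. Take $S\subseteq E\setminus A_t$ and $S'\subseteq A_t$. Under $\PP$, the variable $W_{S'}$ is uniform and independent of $(W_S,K_\omega)$. The chain rule and data processing for divergence thus give
\begin{align}
H_Q(W_{S'}|W_S,K_\omega)\geq n\sum_{j\in S'}R_j'-n\delta .
\end{align}
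Together with (\ref{eq:inv}), this shows that the vector
\begin{align}
b(j)=n\big[R_j'-\Gamma r_\omega(j)-(t-1)\delta'-\delta\big],\quad j\in E,
\end{align}
satisfies $b(S)\leq H_Q(W_S|K_\omega)$ for all $S\subseteq E$. Here, $r_\omega(j)=0$ for the new packets.

The next input is a function of $(W_E,K_\omega)$, and it is the same for all values of $h_t$. Apply Lemma~\ref{lem:slot} to the law of $(W_E,K_\omega)$ under $Q$, and set $\alpha_t=y/\Gamma$. These fractions sum to at most $1$. They depend on the history only through $(\omega,A_t)$, as required.

Consider the extension $\omega'=(\omega,A_t,m)$, with new output $Y$. Let $\tilde Q$ be obtained from the $Q$-law of $(W_E,K_\omega,Y)$ as in Lemma~\ref{lem:perturb}. Under $\PP$, the conditional law of $Y$ given $(W_E,K_\omega)$ is the channel law. Hence, the chain rule bounds the divergence in Lemma~\ref{lem:perturb} by $D(Q\|\PP)\leq n\delta$. Lemmas~\ref{lem:slot} and \ref{lem:perturb} give
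\begin{align}
b(S)-n\Gamma C_m\alpha_t(S)&\leq H_{\tilde Q}(W_S|K_\omega,Y)\nonumber\\
&\leq H_Q(W_S|K_{\omega'})+n\phi(\delta).
\end{align}
Since $r_{\omega'}(j)=r_\omega(j)+C_m\alpha_t(j)$, this implies (\ref{eq:inv}) at $\omega'$ for every non-empty $S$. The induction is complete.

If $j\in z(\omega)$, then under $Q$ the packet $W_j$ equals its estimate, which is a function of $K_\omega$. Thus, $H_Q(W_j|K_\omega)=0$. Taking $S=\{j\}$ in (\ref{eq:inv}) gives $\Gamma r_\omega(j)\geq R_j'-T\delta'\geq R_j-\epsilon$. Therefore, $z$ is $\Gamma$-feasible.

For (b), repeat the proof, but apply Lemma~\ref{lem:slot} separately for each value $m\geq1$ of $h_t$, to the channel with that single state. Its constant is $1$. For $h_t=0$, take $\alpha_t=0$.
\end{Proof}

To pass to the long-run age, let $G_T(R)$ be the minimum of $\sum_{t=1}^T\E[v(t)]$ over splitting policies. It can be computed by testing finitely many tables, since (\ref{eq:feasible}) is a system of linear inequalities in the fractions.

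\begin{lemma}\label{lem:frames}
(a) For fixed system parameters, $\Jsp(R)<\infty$ and
\begin{align}
\frac{G_T(R)}{T}\leq\Jsp(R)\leq\frac{G_T(R)}{T}+O\!\left(\frac{\ln T}{\sqrt T}\right).
\end{align}

(b) Suppose that, for every $T$, there are $T$-slot codes with $R_n\to R$ that never revise an estimate and satisfy $\limsup_n\sum_{t=1}^T\E[v(t)]\leq gT$. Then $J^*(R)\leq g$.
\end{lemma}

\begin{Proof}
Consider any window of $T$ slots, and condition on its past. Resetting the age to $1$ at the start of the window cannot increase later ages, and it makes all earlier packets irrelevant. So, every splitting policy pays at least $G_T(R)$ per window in expectation. This proves the lower bound in (a).

The other claims use one construction. Choose a state $m\geq1$ of positive probability and an integer $k>R/C_m$. A \emph{trial} consists of $k$ slots devoted to the packet, if any, that arrives in the first of them. Trials succeed independently, with probability at least $\theta=\frac12p\,\PP(h_1=m)^k$. This holds for splitting policies, and for codes when $n$ is large. Repeating trials forever gives a bounded expected age. Hence, $\Jsp(R)<\infty$ and $G_T(R)=O(T)$.

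Now, repeat independent frames of $F=T+kL$ slots. Each frame runs the given $T$-slot policy or code, followed by $L$ trials. For $T\geq2$, choose $L=O(\ln T)$ with $(1-\theta)^LF\leq1$. Let $a_i$ be the expected age after frame $i$, with $a_0=1$. Counting back to the last successful trial gives
\begin{align}
a_{i+1}\leq\frac k\theta+(1-\theta)^L(a_i+F)\leq\frac k\theta+1+\frac{a_i}2 .
\end{align}
Thus, $a_i\leq B=2(k/\theta+1)$ for all $i$.

In the first $T$ slots of a frame, let $v^0(t)$ be the age computed from an initial age of $1$. Put $\Sigma=\sum_{t=1}^Tv^0(t)$ and $G=\E[\Sigma]$. Let $\nu$ be the number of these slots that end with no packet of the frame delivered. Since $v^0(t)=t+1$ for $t\leq\nu$, we have $\nu^2\leq2\Sigma$. Since $v^0$ grows by at most $1$ per slot, we also have $v^0(T)^2\leq2\Sigma$.

The true age exceeds $v^0(t)$ only for $t\leq\nu$. The excess is less than the initial age of the frame, which is independent of $\nu$. By Jensen's inequality, the expected total age in a frame is at most
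\begin{align}
G+B\sqrt{2G}+kL\big(B+\sqrt{2G}+kL\big).
\end{align}
When $G=O(T)$, division by $F\geq T$ gives an average age of at most $G/T+O(\ln T/\sqrt T)$. This proves the upper bound in (a). Letting $n\to\infty$ and then $T\to\infty$ proves (b).
\end{Proof}

We can now characterize the solution of (\ref{eq:problem}).

\begin{theorem}\label{th:age}
For every channel of Section~II, every $p\in(0,1]$ and every $R>0$,
\begin{align}
\Jsp(R/\Gamma)\leq J^*(R)\leq\Jsp(R).
\end{align}
In particular, $J^*(R)=\Jsp(R)$ whenever $\Gamma=1$.
\end{theorem}

\begin{Proof}
For the lower bound, fix $T$ and take any sequence of codes with $R_n\to R$. Consider a window of $T$ slots, and condition on everything before it and on the common randomness. What remains is a $T$-slot code for the packets of the window. Resetting the initial age to $1$ can only lower its cost.

The table of this code is independent of the actual history. If the table is $\Gamma$-feasible, then the expected total age over that history is at least $G_T(R/\Gamma)$. By Theorem~\ref{th:sim}(a), for all large $n$, every window costs at least $(1-N_0e^{-\delta n})G_T(R/\Gamma)$. Hence, $J^*(R)\geq G_T(R/\Gamma)/T$. Let $T\to\infty$ and use Lemma~\ref{lem:frames}(a).

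For the upper bound, take a deterministic policy that attains $G_T(R)$, and packets of size $R'<R$. We use the usual random coding scheme for incremental redundancy \cite{CT}. In slot $t$, give packet $j$ its own $\lfloor n\alpha_t(j)\rfloor$ channel uses and a fresh codebook drawn i.i.d.\ from $\xi^*$. The user decodes the packet once, when the policy declares it delivered. By then, its accumulated mutual information is at least $nR-O(1)$. Thus, its error probability tends to zero on each of the finitely many histories.

For the Gaussian channel, use Gaussian codebooks of power slightly below $1$, and send zero if the energy constraint would be violated. For the wideband channel, do the same in $wn$ dimensions with the power divided by $w$, for a large constant $w$. The resulting rates can be made arbitrarily close to the $C_m$.

Letting $R'$ increase to $R$ slowly with $n$, we obtain codes whose expected total age tends to $G_T(R)\leq T\Jsp(R)$. Lemma~\ref{lem:frames}(b) completes the proof.
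\end{Proof}

Three classes of channels have $\Gamma=1$. The first is on-off fading, where $M=1$. The second is the wideband channel, where $I_m(\xi)/C_m=\xi$. The third is any fixed discrete channel followed by symbol erasures with a state-dependent probability $e_m$, since then $I_m(\xi)=(1-e_m)I(\xi)$.

An erasure channel with a large enough alphabet can have any prescribed capacities. Hence, among the channels of Section~II with a given law of $C_{h_t}$, the largest value of $J^*(R)$ is exactly $\Jsp(R)$. In other words, $\Jsp(R)$ is the best age that can be guaranteed from the capacities alone.

Next, we evaluate $\Gamma$ for the band-limited Gaussian channel.

\begin{theorem}\label{th:gauss}
For the Gaussian channel with $M\geq2$ and $0<s_1<\cdots<s_M$, every $\kappa_m$ is positive, and
\begin{align}\label{eq:gauss}
\Gamma\leq1+\frac18\ln\frac{1+s_M}{1+s_1}.
\end{align}
Moreover, for suitable packet sizes, Theorem~\ref{th:sim}(a) fails on this channel with any smaller constant in place of $\Gamma$.
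\end{theorem}

\begin{Proof}
Put $c_m=\ln(1+s_m)$ and $\rho_m(\xi)=I_m(\xi)/C_m$. For fixed $\xi$, let $\Lambda(c)=\ln(1-\xi+\xi e^c)$, so that $\rho_m(\xi)=\Lambda(c_m)/c_m$. The derivative $\Lambda''$ is the variance of a Bernoulli variable, so it is at most $1/4$. Thus,
\begin{align}
\frac{d}{dc}\frac{\Lambda(c)}{c}=\frac1{c^2}\int_0^cx\Lambda''(x)\,dx\leq\frac18 .
\end{align}
It follows that $\kappa_m\leq(c_{m+1}-c_m)/8$, which gives (\ref{eq:gauss}).

Let $\beta(c)=c/(e^c-1)$. Then $\rho_m'(\xi)=1/(c_m\xi+\beta(c_m))$. So, the derivative of $\rho_{m+1}-\rho_m$ has the sign of $\xi_m-\xi$, where
\begin{align}
\xi_m=\frac{\beta(c_m)-\beta(c_{m+1})}{c_{m+1}-c_m}.
\end{align}
The difference $\rho_{m+1}-\rho_m$ vanishes at $0$ and $1$. Hence, $\xi_m$ lies in $(0,1)$, it attains $\kappa_m$, and $\kappa_m>0$. The function $\beta(c)=\frac c2\coth\frac c2-\frac c2$ is strictly convex, because $(x\coth x)''=2(x\coth x-1)/\sinh^2x>0$. Therefore, $\xi_1>\cdots>\xi_{M-1}$.

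Put $\xi_0=1$ and $\xi_M=0$. Take $T=1$ and $M$ packets of sizes $R_m=I_m(\xi_{m-1})-I_m(\xi_m)$. Use superposition coding with power $\xi_{m-1}-\xi_m$ for packet $m$. At sizes approaching the $R_m$, packet $m$ is decoded in state $m$ with probability tending to $1$, for every $m$ \cite{Cover,EK}. A table with these deliveries is $\gamma$-feasible only if
\begin{align}
\gamma\geq\sum_{m=1}^M\frac{R_m}{C_m}=1+\sum_{m=1}^{M-1}\big[\rho_{m+1}(\xi_m)-\rho_m(\xi_m)\big]=\Gamma,
\end{align}
which proves the last claim.
\end{Proof}

We now show that the condition $\Gamma=1$ is necessary for the optimality of splitting, even with one source, equal packets and average age as the cost.

\begin{theorem}\label{th:iff}
Let $C_1<\cdots<C_M$, and, in the discrete case, let $\xi^*$ have full support. Then, $J^*(R)=\Jsp(R)$ for all $R$, all $p$ and all state laws if and only if $\Gamma=1$.

More precisely, suppose that $\kappa_m>0$. Let $p=1$, and let the states $m$ and $m+1$ have probabilities $\eta\in(0,1/2]$ and $1-\eta$. Then, for all $R$ in a non-empty open interval,
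\begin{align}\label{eq:gap}
J^*(R)\leq1+\eta+\eta^3<1+\eta+\eta^2\leq\Jsp(R).
\end{align}
\end{theorem}

\begin{Proof}
By Theorem~\ref{th:age}, it suffices to prove (\ref{eq:gap}). Call state $m$ bad and state $m+1$ good. Let $\mathcal C$ be the private-message capacity region of the broadcast channel with these two receivers. We first find a point of $\mathcal C$ above the line through $(C_m,0)$ and $(0,C_{m+1})$.

In the Gaussian case, superposition gives the point $(C_m-I_m(\xi_m),I_{m+1}(\xi_m))$, which is above the line because $\kappa_m>0$. In the discrete case, the superposition bound \cite[Ch.~5]{EK} states that $(r,r')\in\mathcal C$ if, for some single-letter pair $(U,X)$,
\begin{align}
&r\leq I(U;Y_m),\qquad r'\leq I(X;Y_{m+1}|U),\nonumber\\
&r+r'\leq I(X;Y_{m+1}).
\end{align}
Let $\xi$ attain $\kappa_m$. By full support, $\xi^*=\theta\xi+(1-\theta)\xi'$ for small $\theta>0$ and some distribution $\xi'$. With probability $\theta$, let $U$ be a special symbol and $X\sim\xi$. Otherwise, let $U=X\sim\xi'$. The first two bounds become $r=C_m-\theta I_m(\xi)$ and $r'=\theta I_{m+1}(\xi)$. The third holds for small $\theta$, since $C_m<C_{m+1}$. This point has $r/C_m+r'/C_{m+1}=1+\theta\kappa_m>1$.

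By convexity, the open segment between $(C_m,0)$ and $(0,C_{m+1})$ lies in the interior of $\mathcal C$. It contains $(R_0-C_m,R_0)$, where
\begin{align}
R_0=\frac{2C_mC_{m+1}}{C_m+C_{m+1}}\in(C_m,C_{m+1}).
\end{align}
For every $R>R_0$ close enough to $R_0$, we have $R<C_{m+1}$, and $(R-C_m+\epsilon,R)$ is interior to $\mathcal C$ for some $\epsilon>0$. Fix such an $R$.

Consider any splitting policy. Since $R>C_m$, a bad slot never delivers the fresh packet. So, the conditional mean of $v(t)$ given the past is at least $1+\eta$. Suppose that slot $t-1$ was bad. If $\alpha_t(t)<R/C_{m+1}$, then $v(t)\geq2$ in both states. Otherwise, $R>R_0$ gives
\begin{align}
\alpha_t(t-1)\leq1-\frac{R}{C_{m+1}}<\frac{R-C_m}{C_m}.
\end{align}
A second bad slot then delivers neither packet $t-1$ nor packet $t$, so that $v(t)\geq3$. In both cases, the conditional mean is at least $1+2\eta$. Thus, $\E[v(t)]\geq1+\eta+\eta^2$ for $t\geq2$.

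Now, consider a code with two kinds of slots. A \emph{plain} slot carries the fresh packet with a capacity-achieving random codebook. A \emph{mixed} slot follows each bad plain slot, and all other slots are plain. A mixed slot uses a broadcast code. Its message for the good state is the fresh packet. Its message for the bad state is a uniformly random hash, of rate $R-C_m+\epsilon$, of the previous packet.

With probability tending to $1$, every good slot delivers the fresh packet, and a bad mixed slot delivers the hash. The hash and the stored output then identify the previous packet. Indeed, the expected number of wrong codewords that are jointly typical with that output and have the same hash is at most
\begin{align}
e^{nR}\,e^{-n(C_m-\epsilon/2)}\,e^{-n(R-C_m+\epsilon)}=e^{-n\epsilon/2}.
\end{align}
In the absence of decoding errors, the age is $1$ after a good slot. Along a run of bad slots, it is $2,2,3,2,3,\ldots$. Therefore, $\limsup_n\E[v(t)]\leq1+\eta+\eta^3$ for each fixed $t$. Lemma~\ref{lem:frames}(b) gives the first inequality in (\ref{eq:gap}).
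\end{Proof}

In this example, $C_m<R<\min\{2C_m,C_{m+1}\}$. Hence, the link has $q_1=1-\eta$ and $q_2=1$, which is an instance of the model in \cite{BUE}. An erasure channel with the same capacities has the same $q_1$ and $q_2$. By Theorem~\ref{th:age}, its minimum age over all codes is at least $1+\eta+\eta^2$. Thus, neither the success probabilities nor the capacities determine $J^*$.

Finally, we bound the cost of the original either-or restriction. The upper bound below is the counterpart, against all codes, of known guarantees against scheduling policies \cite{Bedewy,BU26}.

\begin{theorem}\label{th:switch}
Let $\mu=\E[\tau]$. On every channel of Section~II, the bufferless policy that always re-transmits and never preempts has average age at most $J^*(R)+\mu-1<2J^*(R)$. There are instances in which $\Jsw(R)/J^*(R)$ exceeds any given number below $5/4$.
\end{theorem}

\begin{Proof}
Let $V$ be independent of $\tau$ and geometric on $\{0,1,\ldots\}$, with mean $x=(1-p)/p$. Apply Theorem~\ref{th:sim}(b) to the $T$ slots ending at $t\geq T$, conditioned on their past. Except with vanishing probability, a packet $j$ of this window is correct at time $t$ only if $C_{h_j}+\cdots+C_{h_t}\geq R$. Count backwards from $t$ until this sum reaches $R$, and then to the nearest arrival. The count has the law of $\tau+V$. Hence, $J^*(R)\geq\E[\min\{T,\tau+V\}]$ for every $T$, and so $J^*(R)\geq\mu+x$.

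Under the non-preemptive policy, the times between deliveries are i.i.d.\ copies of $L=\tau+V$. The age at the start of a cycle has the law of $\tau$ and is independent of the length of that cycle. So, the average age is $\mu+\E[L(L-1)]/(2\E[L])$.

As the capacities are non-negative, $\PP(\tau>i+j)\leq\PP(\tau>i)\PP(\tau>j)$. Summing over $i,j\geq0$ gives $\E[\tau(\tau+1)]/2\leq\mu^2$. Also, $\E[V(V-1)]/2=x^2$. Since $\mu\geq1$,
\begin{align}
\tfrac12\E[L(L-1)]&\leq\mu^2-\mu+\mu x+x^2\nonumber\\
&\leq(\mu+x)(\mu+x-1).
\end{align}
The average age is therefore at most $2\mu+x-1\leq J^*(R)+\mu-1<2J^*(R)$.

For the second claim, take $p=1$, a constant capacity $C$, and $R=(1+1/k)C$ for an integer $k\geq2$. A switching policy needs two slots per packet. Its age is always at least $2$, and it is at least $3$ in every slot $t\geq2$ without a delivery. Thus, $\Jsw(R)\geq5/2$.

A splitting policy can serve the first $k$ arrivals of each period of $k+1$ slots back to back. The $i$th of them starts no earlier than slot $i$ of the period and finishes in slot $i+1$. In each period after the first, the age is $2$ in $k$ slots and $3$ in the other. By Theorem~\ref{th:age}, $J^*(R)\leq2+1/(k+1)$. Letting $k\to\infty$ proves the claim.
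\end{Proof}

\end{document}
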